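\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\Iv}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ev}{\operatorname{eval}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Solving Exists-Forall Constraints with a Nearly Optimal Number of Interval Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'\i k and Ratschan solve exists-forall constraints that are linear in the existential variables by box splitting and linear programming, and prove termination for robust inputs. We give an algorithm whose cost on each input is close to that of the shortest proof by interval evaluation. Let there be $r$ existential and $s$ universal variables, and suppose that a solution can be certified using $N$ boxes, each obtained by at most $L$ bisections per variable. Knowing neither $N$ nor $L$, the algorithm finds a solution with $O((r+1)NL^{s-1}\log^4L)$ evaluations, for fixed $s$. It needs no robustness, smoothness, or bound on the solution. For $s\geq2$, the overhead $(r+1)L^{s-1}$ is optimal up to powers of $\log L$, even for randomized algorithms. The overhead is also at most $O((r+1)\log^{2s+2}(2(r+1)N))$, whatever the value of $L$.
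\end{abstract}

\section{Problem Description}

The task is to find a point $x\in X$ with
\begin{equation}\label{eq:problem}
\bigwedge_{i=1}^n\ \forall y\in[0,1]^s\;\;\phi_i(x,y),
\end{equation}
where $X\subseteq\RR^r$ is given by linear equalities. Each $\phi_i$ is built with $\wedge$ and $\vee$ from \emph{guards} $g(y)\leq0$ or $g(y)<0$ and from at most one inequality
\begin{equation}\label{eq:atom}
p_1(y)x_1+\dots+p_r(y)x_r\leq q(y).
\end{equation}
The continuous functions $g,p_j,q$ are the \emph{terms} of $\phi_i$. Other boxes reduce to $[0,1]^s$ by scaling. An example is
\[
x_1=1\ \wedge\ \forall y\in[0,1]^2\;\;[\,y_1-y_2\leq0\ \vee\ x_1e^{y_1}-x_2\cos(y_1y_2)\leq-1\,].
\]
Such constraints arise when the coefficients of a template, say for a Lyapunov function, have to be determined~\cite{RS}.

Hlad\'\i k and Ratschan~\cite{HR} evaluate the terms in interval arithmetic on a subdivision of the cube, solve the resulting interval linear system, and split boxes if this fails. Their Theorem~1 states that the \emph{split-all} strategy terminates, provided that the guards have already been decided and the remaining system has a robust solution. It gives no bound on the work. In particular, it does not compare the boxes and variables chosen for splitting with the best possible choices.

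We make this comparison against the smallest \emph{certificate}, that is, the smallest set of interval evaluations that proves some $x$ to be a solution. Every successful bisection strategy yields a certificate, but certificates may also use overlapping boxes and can be much smaller. Our results are the following.
\begin{itemize}
\item There is an algorithm that terminates exactly when a certificate exists. This includes all robust inputs, with arbitrary Boolean structure. If there is a certificate with $N$ boxes and at most $L$ bisections per variable, the algorithm uses
\[
O\Big((r+1)\,N\,\min\big\{L^{s-1}\log^4L,\ \log^{2s+2}(2(r+1)N)\big\}\Big)
\]
evaluations, and polynomial time for fixed $s$ (Theorem~\ref{thm:upper}). Split-all can need $2^{\Omega(N)}$ splits, even for $r=s=1$.
\item For $s\geq2$, every algorithm that accesses the terms only through interval evaluation needs $\Omega((r+1)NL^{s-1}/\log^{s+1}L)$ evaluations on some robust inputs (Theorem~\ref{thm:lower}).
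\end{itemize}
Like the theorem of~\cite{HR}, these results concern finding solutions, not detecting unsolvability.

Termination under robustness assumptions or up to a tolerance is known for general quantified constraints~\cite{Ratschan,KSG} and for semi-infinite programs~\cite{BLGB,FS,Mitsos}; see~\cite{GHP} for a recent paving method. For Lipschitz optimization from function values, sharp instance-dependent bounds are known~\cite{BCG,Zhao}. There each query gives information on a ball, so that the choice of a shape does not arise. Benad\`e and Hooker~\cite{BH} show how to build a smallest branching tree once the variable selection rule is fixed. Variable selection itself is usually left to heuristics~\cite{CR}, and its optimal choice is described as open in~\cite{Xu}.

The closest technique comes from database joins. Abo Khamis, Ngo, R\'e and Rudra~\cite{ANRR} compete with a smallest cover by dyadic boxes, by looking up all dyadic boxes that contain an uncovered point. For a single inequality and a given $x$, this idea yields overhead $(L+1)^s$. To handle an unknown $x$ we use small infeasible subsystems, as in Clarkson's algorithm~\cite{Clarkson} and in the witness set method~\cite{BHKR}. We know of no earlier bound for~\eqref{eq:problem} that has the optimal exponent $s-1$ or is nearly linear in $N$ independently of $L$, nor of a matching lower bound.

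Section~\ref{sec:basic} defines certificates and the main loop. Section~\ref{sec:strategy} explains which boxes to evaluate, and Section~\ref{sec:convergence} proves the upper bound. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:examples} compares the algorithm with splitting on two examples, and Section~\ref{sec:conclusion} concludes.

Intervals and boxes are written in boldface. Logarithms have base $2$, and constants hidden by $O$, $\Omega$ and $\Theta$ depend only on $s$.

\section{Basic Algorithm}
\label{sec:basic}

Let $f_i$ be the vector of all terms of $\phi_i$. An \emph{evaluation} of a pair $(i,\Iv B)$, where $\Iv B\subseteq[0,1]^s$ is a closed box, returns a compact box $\ev_i(\Iv B)$. We assume only
\[
f_i(\Iv B)\subseteq\ev_i(\Iv B),\qquad
\Iv B'\subseteq\Iv B\ \Longrightarrow\ \ev_i(\Iv B')\subseteq\ev_i(\Iv B).
\]
The second property is called \emph{isotonicity}. Ordinary interval arithmetic has both. Evaluation is \emph{convergent} if the width of $\ev_i(\Iv B)$ tends to zero uniformly with the width of $\Iv B$.

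A \emph{dyadic interval of depth $\ell$} has the form $[a2^{-\ell},(a+1)2^{-\ell}]\subseteq[0,1]$ with integer $a$. A \emph{dyadic box} is a product of dyadic intervals, and its depth is the largest depth of a side. A point is \emph{generic} if none of its coordinates has the form $a2^{-\ell}$. Outside Section~\ref{sec:lower}, all evaluated boxes have non-empty interior and endpoints of this form.

Write $\phi_i[x,z]$ for $\phi_i$ with its terms replaced by the entries of a real vector $z$. For a non-empty box $\Iv Z$, let
\[
K_i(\Iv Z)=\{x\in X\mid \phi_i[x,z]\text{ holds for all }z\in\Iv Z\}.
\]
This set grows when $\Iv Z$ shrinks. It is also convex. Indeed, the worst case for each guard is the upper endpoint of its interval. After these endpoints are substituted, $\phi_i$ simplifies to true, to false, or to~\eqref{eq:atom}. In the last case the condition on $x$ is
\[
\sum_{j=1}^r\max\{\underline p_jx_j,\ \overline p_jx_j\}\leq\underline q,
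\]
which becomes linear after adding auxiliary variables~\cite{RK}.

\begin{definition}
Let $F$ be a finite set of pairs $(i,\Iv B)$ whose boxes cover $[0,1]^s$ for each $i$, and put
\[
\Iv Z_F(i,y)=\bigcap\{\ev_i(\Iv B)\mid (i,\Iv B)\in F,\ y\in\Iv B\}.
\]
The set $F$ is a \emph{certificate} for $x$ if $x\in K_i(\Iv Z_F(i,y))$ for all $i$ and all $y\in[0,1]^s$. Its \emph{size} is $|F|$. It is \emph{dyadic} if all its boxes are, and then its \emph{depth} is their largest depth.
\end{definition}

Since $f_i(y)\in\Iv Z_F(i,y)$, a certified point solves~\eqref{eq:problem}. Every certificate has size at least $n$.

For each $i$, the hyperplanes through the facets of the boxes cut the cube into at most $(2|F|+1)^s$ open \emph{cells}, on each of which $\Iv Z_F(i,\cdot)$ is constant. Near any $y$ there is a generic $y'$ such that all boxes of $F$ containing $y'$ also contain $y$. Hence it suffices to check the definition at one generic point per cell.

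An algorithm that knows the terms only through evaluation cannot avoid computing a certificate.

\begin{lemma}\label{lem:necessary}
Suppose that such an algorithm is deterministic and never returns a non-solution. If it returns $x$, then the pairs it has evaluated, together with the pairs $(i,[0,1]^s)$, form a certificate for $x$.
\end{lemma}

\begin{proof}
Call this set $F$. Otherwise there are $i$, a generic $y$ and $z\in\Iv Z_F(i,y)$ for which $\phi_i[x,z]$ fails. Let $\beta$ be continuous with values in $[0,1]$, with $\beta(y)=1$, and with support inside the cell of $y$. Replace $f_i$ by $(1-\beta)f_i+\beta z$, and $\ev_i(\Iv B)$ by the smallest box containing
\[
\{(1-b)w+bz\mid w\in\ev_i(\Iv B),\ b\in\beta(\Iv B)\}.
\]
This preserves enclosure, isotonicity and, if present, convergence. For $(i,\Iv B)\in F$ the answer is unchanged: either $\beta(\Iv B)=\{0\}$, or $0\in\beta(\Iv B)$ and $z\in\ev_i(\Iv B)$. So the algorithm returns $x$ again, although $x$ now violates $\phi_i$ at $y$.
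\end{proof}

The main loop is as follows.
\begin{enumerate}
\item Evaluate $(i,[0,1]^s)$ for every $i$.
\item\label{step:lp} Let $F$ be the set of pairs evaluated so far. For every $i$ and every cell, pick a generic rational point $y$ in the cell. Test by linear programming whether the sets $K_i(\Iv Z_F(i,y))$ have a common point. If so, return it.
\item Otherwise, delete sets one at a time until a minimal subfamily with empty intersection remains. By Helly's theorem it has at most $r+1$ members. Call the corresponding pairs $(i,y)$ \emph{witnesses}.
\item\label{step:rule} Process the witnesses one after the other, evaluating for each of them the boxes prescribed by a rule from Section~\ref{sec:strategy}. Go to Step~\ref{step:lp}.
\end{enumerate}
A \emph{round} is a complete pass through Steps~\ref{step:lp}--\ref{step:rule}. Repeated evaluations of a pair are all counted. In contrast to~\cite{HR}, the boxes may overlap, and the linear program is solved even while some guards are undecided.

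\section{A Strategy Guided by Witnesses}
\label{sec:strategy}

\subsection{Basic Idea}

We charge each round to a box of an unknown certificate. A pair $(i,\Iv B)$ is \emph{hit} in a round if that round has a witness $(i,y)$ with $y\in\Iv B$ such that no pair $(i,\Iv B')$ with $y\in\Iv B'\subseteq\Iv B$ was evaluated before the round.

\begin{lemma}\label{lem:hit}
If $F^*$ is a certificate, then every round hits a member of $F^*$.
\end{lemma}

\begin{proof}
Let $F^*$ certify $x^*$. Some witness $(i,y)$ of the round has $x^*\notin K_i(\Iv Z_F(i,y))$. If no member of $F^*$ were hit, isotonicity would give $\Iv Z_F(i,y)\subseteq\Iv Z_{F^*}(i,y)$, and hence $x^*\in K_i(\Iv Z_F(i,y))$.
\end{proof}

So we need rules that spend few evaluations per witness and allow few hits. Both of our rules round integers by erasing binary digits. For integers $0\leq e\leq d$, let
\[
\Tr(d)=\{2^h\lfloor d/2^h\rfloor\mid h=0,1,\dots\},\qquad
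[d]_e=\min\{u\in\Tr(d)\mid u\geq e\}.
\]

\begin{lemma}\label{lem:trunc}
If $d<2^\lambda$, then $|\Tr(d)|\leq\lambda+1$. For fixed $e$, the number $[d]_e$ takes at most $\lambda+1$ values as $d$ ranges over $\{e,\dots,2^\lambda-1\}$.
\end{lemma}

\begin{proof}
The first claim is clear, and $[d]_0=0$. Let $e>0$, and call the sets $\{a2^h,\dots,(a+1)2^h-1\}$ aligned. Then $[d]_e$ is the first element of the largest aligned subset of $\{e,\dots,2^\lambda-1\}$ containing $d$. This subset is the upper half of an aligned set containing $e-1$. There is at most one such subset for each $h<\lambda$.
\end{proof}

\subsection{Bounded Depth}

Suppose that a bound $L\geq1$ on the depth is known. A witness lies in $(L+1)^s$ dyadic boxes of depth at most $L$. We try all depths in the first $s-1$ coordinates, but let earlier witnesses select the depths in the last one. For a generic number $\eta$, let $\Iv I_\ell(\eta)$ be the dyadic interval of depth $\ell$ containing it.

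\medskip\noindent
\textbf{Rule $A_L$.} Given a witness $(i,y)$, do the following for every dyadic box $\Iv Q\subseteq[0,1]^{s-1}$ of depth at most $L$ that contains $(y_1,\dots,y_{s-1})$. Let $d\leq L$ be maximal such that $\Iv Q\times\Iv I_d(y_s)$ contains an earlier witness with index $i$, and let $d=0$ if there is none. Evaluate $(i,\Iv Q\times\Iv I_\ell(y_s))$ for all $\ell\in\Tr(d)\cup\Tr(L)$. For $s=1$, omit the factor $\Iv Q$.

\begin{lemma}\label{lem:A}
Let $L<2^\lambda$. Under Rule $A_L$, each pair $(i,\Iv B)$ with $\Iv B$ dyadic of depth at most $L$ is hit in at most $\lambda+1$ rounds.
\end{lemma}

\begin{proof}
Write $\Iv B=\Iv Q\times\Iv J$, where $\Iv J$ has depth $e$. Let $y^1,y^2,\dots$ be the witnesses with index $i$ that lie in $\Iv B$, in the order of processing. Let $\delta_k\leq L$ be the largest depth at which $y^1_s,\dots,y^k_s$ lie in a common dyadic interval. Then $L=\delta_1\geq\delta_2\geq\dots\geq e$. The box
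\[
\Iv C_k=\Iv Q\times\Iv I_{[\delta_k]_e}(y^1_s)
\]
satisfies $y^k\in\Iv C_k\subseteq\Iv B$.

We claim that $(i,\Iv C_k)$ has been evaluated once $y^k$ is processed. For $k=1$ this holds because $[L]_e\in\Tr(L)$. If $\delta_k=\delta_{k-1}$, then $\Iv C_k=\Iv C_{k-1}$. If $\delta_k<\delta_{k-1}$, then $y^k_s$ has exactly $\delta_k$ leading binary digits in common with each of $y^1_s,\dots,y^{k-1}_s$. It has fewer than $e$ in common with the last coordinate of any witness in $(\Iv Q\times[0,1])\setminus\Iv B$. So the rule computes $d=\delta_k$ for $\Iv Q$ and evaluates $(i,\Iv C_k)$.

Consequently, if $y^k$ causes a hit, then $(i,\Iv C_k)$ is evaluated for the first time in that round. By Lemma~\ref{lem:trunc} there are at most $\lambda+1$ different boxes $\Iv C_k$.
\end{proof}

\subsection{Unbounded Depth}

The depth of a certificate can be almost as large as its size, and then Rule $A_L$ is expensive. However, a certificate without redundant boxes needs few bisection points in total. The next lemma is a variant of Tarsi's lemma on minimal unsatisfiable formulas~\cite{AL}.

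\begin{lemma}\label{lem:tarsi}
Let $F^*$ be an inclusion-minimal dyadic certificate with $N_i$ boxes of index $i$. For all $i$ and $j$, fewer than $N_i$ dyadic intervals strictly contain the $j$-th side of one of these boxes. In particular, the depth of $F^*$ is less than $|F^*|$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. Below, ``box'' means a box of index $i$ in $F^*$, and ``side'' means its $j$-th side. Let $\Iv I$ strictly contain a side, so that one half $\Iv I'$ of $\Iv I$ contains a side. Suppose that the other half $\Iv I''$ contains none, and delete all boxes whose side lies in $\Iv I'$.

Generic points $y$ with $y_j\notin\Iv I'$ are unaffected. If $y_j\in\Iv I'$, obtain $y'$ from $y$ by moving $y_j$ to a generic number in $\Iv I''$. Every box containing $y'$ has a side containing $\Iv I$, so it is kept and contains $y$. Thus $y$ is still covered, and its new enclosure is a subset of $\Iv Z_{F^*}(i,y')$. The remaining pairs form a certificate, contradicting minimality.

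Hence both halves of $\Iv I$ contain a side. The intervals to be counted are therefore the inner nodes of a full binary tree whose leaves are sides. This tree has at most $N_i$ leaves.
\end{proof}

The second rule grows a grid and evaluates boxes from a range tree~\cite{Bentley} over it. As in the logarithmic method~\cite{BS}, it keeps a few old versions of the grid in use. Number the intervals of a partition of $[0,1]$ from left to right, starting at $0$. A \emph{segment} is the union of all intervals whose numbers $a$ have a given value of $\lfloor a/2^h\rfloor$, for some $h\geq0$. If there are at most $2^\lambda$ intervals, $\lambda\geq1$, then a generic number lies in at most $\lambda+1$ segments, and any union of consecutive intervals is a union of at most $2\lambda$ segments.

\medskip\noindent
\textbf{Rule $B$.} Initially, $G^0_{ij}=\{[0,1]\}$ for all $i$ and $j$. Given the $\nu$-th witness $(i,y)$ with index $i$, obtain $G^\nu_{ij}$ from $G^{\nu-1}_{ij}$ by bisecting the interval containing $y_j$, for $j=1,\dots,s$. Then, for each $u\in\Tr(\nu)$, evaluate all pairs $(i,\Iv S_1\times\dots\times\Iv S_s)$ in which $\Iv S_j$ is a segment of $G^u_{ij}$ containing $y_j$.

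\medskip
For $\nu<2^\lambda$ this takes at most $(\lambda+1)^{s+1}$ evaluations.

\begin{lemma}\label{lem:B}
Suppose that there is a dyadic certificate of size $N$, that the loop with Rule $B$ completes $k\geq1$ rounds, and that $(r+1)k<2^\lambda$. Then
\[
k\leq sN+N(\lambda+1)(2\lambda)^s.
\]
\end{lemma}

\begin{proof}
Pass to an inclusion-minimal certificate $F^*$. In each round choose a pair $(i,\Iv B)\in F^*$ that is hit, and a witness $(i,y)$ causing the hit. Let it be the $\nu$-th witness with index $i$, so $\nu<2^\lambda$. For each $j$, the $j$-th side of $\Iv B$ and the interval of $G^{\nu-1}_{ij}$ containing $y_j$ are nested.

Suppose first that, for some $j$, this interval strictly contains the side. The interval is now bisected, and so it never occurs again for these $i$ and $j$. By Lemma~\ref{lem:tarsi}, this case arises in at most $sN$ rounds.

Otherwise, for every $j$, the $j$-th side of $\Iv B$ is a union of intervals of $G^{\nu-1}_{ij}$. Let $e$ be the least superscript for which this holds. It depends only on $(i,\Iv B)$, and the property persists for all larger superscripts. By Lemma~\ref{lem:trunc}, $u=[\nu]_e$ has at most $\lambda+1$ possible values. For each of them, fix a decomposition of $\Iv B$ into at most $(2\lambda)^s$ products of segments of $G^u_{i1},\dots,G^u_{is}$. The product containing $y$ is evaluated in the present round. By the definition of a hit, it was not evaluated in an earlier one. So this case arises in at most $(\lambda+1)(2\lambda)^s$ rounds per member of $F^*$.
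\end{proof}

\subsection{Algorithm}
\label{sec:algorithm}

Let version $0$ be the main loop with Rule $B$. For $h\geq1$, let version $h$ be the main loop with Rule $A_{2^h}$. The final algorithm has no parameters:

\begin{quote}
\textbf{for} $T=1,2,4,8,\dots$\\
\hspace*{1.5em}\textbf{for} $h=0,\dots,\log T$\\
\hspace*{3em}run version $h$ from scratch, allowing $T/(h+1)^2$ evaluations\\
\hspace*{3em}\textbf{if} it returns $x$ \textbf{then return} $x$
\end{quote}

\section{Convergence}
\label{sec:convergence}

We first record when dyadic certificates exist.

\begin{definition}
The constraint~\eqref{eq:problem} is \emph{robust} if some $x\in X$ satisfies it with all inequalities made strict.
\end{definition}

\begin{lemma}\label{lem:exist}
A dyadic certificate exists in each of the following cases.
\begin{enumerate}[(a)]
\item For some choice of boxes and variables, the algorithm of~\cite{HR} finds a solution after $k$ bisections at midpoints. Here the size is $n+k$.
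\item The constraint is robust and evaluation is convergent.
\item Some certificate exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The solution lies in $K_i(\ev_i(\Iv B))$ for each of the $n+k$ pairs of the final subdivision.

(b) Fix a strict solution $x$. The vectors $z$ satisfying the strict form of $\phi_i[x,z]$ form an open set containing the compact set $f_i([0,1]^s)$. This open set contains $\ev_i(\Iv B)$ for all sufficiently small $\Iv B$. Take a fine uniform dyadic grid.

(c) Cut each box into dyadic boxes and use isotonicity.
\end{proof}

The hypothesis of~\cite[Theorem~1]{HR} is covered as well: apply the argument for~(b) to the inequality that remains on each box after the guards are decided.

\begin{theorem}\label{thm:upper}
The algorithm of Section~\ref{sec:algorithm} returns only solutions, and it terminates if and only if a certificate exists. If there is a dyadic certificate of size $N$ and depth at most $L$, where $L\geq2$, then it makes
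\[
O\Big((r+1)\,N\,\min\big\{L^{s-1}\log^4L,\ \log^{2s+2}(2(r+1)N)\big\}\Big)
\]
evaluations. If $s$ is fixed, $X$ is given by rational equalities, and evaluation returns rational endpoints in polynomial time, then the running time is polynomial in $N$ and the input length.
\end{theorem}

\begin{proof}
A point is returned only when the evaluated pairs certify it. By Lemma~\ref{lem:exist}(c), it remains to prove the bounds. Let $Q_h$ be the number of evaluations of version $h$ when it runs without a limit. Stage $T$ makes at most $2T$ evaluations, and it succeeds if $T\geq2^h$ and $T\geq(h+1)^2Q_h$. Hence, for every $h$, the total is
\begin{equation}\label{eq:total}
O\big(2^h+(h+1)^2Q_h\big).
\end{equation}

By Lemma~\ref{lem:tarsi}, there is a dyadic certificate of size at most $N$ and depth at most $\min\{L,N\}$. Take the least $h\geq1$ with $2^h\geq\min\{L,N\}$. By Lemmas~\ref{lem:hit} and~\ref{lem:A} with $\lambda=h+1$, version $h$ has at most $N(h+2)$ rounds. Each witness costs at most $2(h+2)(2^h+1)^{s-1}$ evaluations. Thus
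\[
Q_h\leq n+2(r+1)N(2^h+1)^{s-1}(h+2)^2.
\]
Since $n\leq N$ and $2^h\leq2\min\{L,N\}$, the first bound follows from~\eqref{eq:total}.

For the second, put $M=2(r+1)N$. If version $0$ completes $k\geq1$ rounds, then Lemma~\ref{lem:B} shows that $U=(r+1)k$ satisfies $U=O(M\log^{s+1}(2U))$. This forces $U=O(M\log^{s+1}M)$. So version $0$ terminates, and
\[
Q_0\leq n+O\big(M\log^{s+1}M\big)\cdot O\big(\log^{s+1}M\big)=O\big(M\log^{2s+2}M\big).
\]

Finally, stage $T$ has $O(T)$ rounds, since each round makes an evaluation. Box endpoints have $O(T)$ bits, and the generic points can be chosen with $O(T)$ bits too. Each round has at most $n(2T+1)^s$ cells and solves at most one linear program per cell, plus one. All these programs have polynomial size. By the second bound, the last $T$ is polynomial in $r$ and $N$.
\end{proof}

By Lemma~\ref{lem:exist}(a), the theorem applies with $N=n+k$, where $k$ is the number of bisections made by the best strategy for the given input. By Lemma~\ref{lem:necessary}, $k$ may also be the number of evaluations of any correct deterministic algorithm that evaluates dyadic boxes. Split points with $L$ binary digits, instead of midpoints, multiply $N$ by at most $(2L)^s$, since each box is then a union of that many dyadic boxes.

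The running time is not nearly linear, and the dependence of its exponent on $s$ is probably unavoidable. This follows from the standard reduction of cliques to box coverage~\cite{Chan}. Identify the $v=2^\ell$ vertices of a graph with the dyadic intervals of depth $\ell$. Let $r=0$, and let $\phi_1$ be the disjunction of $y_j\in\Iv I\wedge y_{j'}\in\Iv I'$ over all $j<j'$ and all equal or non-adjacent $\Iv I,\Iv I'$. If there is an $s$-clique, the constraint is false. If not, the disjuncts give a certificate of size at most $s^2v^2$. A computable time bound of the form $C(s)(N+\text{input length})^{o(s)}$ would therefore decide $s$-clique in time $C'(s)v^{o(s)}$, which is impossible under the exponential time hypothesis~\cite{CHKX}.

\section{A Lower Bound}
\label{sec:lower}

Let $s\geq2$. Algorithms may now be randomized and may evaluate arbitrary boxes, including points. They access the terms only through evaluation and must never give a wrong answer. A run that does not stop counts as infinitely many evaluations.

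We construct inputs with about $L^{s-1}$ possible shapes of boxes, among which a few randomly chosen boxes are useful. Low-discrepancy point sets play a similar role in Chazelle's lower bound for range searching~\cite{Chazelle}. We use the following theorem of Sobol'~\cite{Sobol}; see also~\cite[Chapter~4]{Niederreiter}.

\begin{quote}
For every $s$ there is an integer $c\geq s$ such that, for every $m\geq c$, there are $2^m$ points in $[0,1)^s$, counted with multiplicity, of which every half-open dyadic box of volume $2^{c-m}$ contains exactly $2^c$.
\end{quote}

\subsection{Sites and Candidates}

Let $L$ be large in terms of $r$ and $s$, and put
\[
m=\lfloor L/6\rfloor,\qquad \tau=\lceil(s-1)\log m\rceil,\qquad t=2^\tau,\qquad D=\binom{m-\tau+s-1}{s-1}.
\]
Then $c\leq\tau\leq m/2$ and $\tau\leq D$, and both $t$ and $D$ are $\Theta(L^{s-1})$.

Number the points by $a=0,\dots,2^m-1$. Replace point $a$ by a dyadic cube of depth $2m$. In each coordinate, the binary address of this cube consists of the first $m$ digits of the point, followed by the $m$ digits of $a$. Every dyadic box of volume $2^{c-m}$ contains exactly $2^c$ of these cubes.

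Divide $[0,1]^s$ into $2^{4ms}$ congruent cubes, called \emph{blocks}, and place a scaled copy of the configuration in each. This gives $S=2^{4ms+m}$ cubes of depth $6m\leq L$, called \emph{sites}. Each site keeps its number $a$. For a box $\Iv B$, let $\sigma(\Iv B)$ be the set of sites whose interior it meets.

A \emph{candidate} is a dyadic box inside a block whose volume is $2^{\tau-m}$ times that of the block. Each candidate contains $t$ sites, and each site lies in $D$ candidates. So there are $SD/t$ candidates.

\begin{lemma}\label{lem:few}
If $|\sigma(\Iv B)|>2^c$, then at most $(\tau+1)^{s-1}$ candidates contain all sites of $\sigma(\Iv B)$.
\end{lemma}

\begin{proof}
If there are such candidates, their intersection is a dyadic box inside a block. It contains more than $2^c$ sites, so its relative volume exceeds $2^{c-m}$. Each of the candidates arises from it by lowering the $s$ depths by non-negative integers with a fixed sum, and this sum is at most $\tau$.
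\end{proof}

\subsection{The Inputs}

We use $r+1$ conjuncts, indexed by $i=0,\dots,r$, and $X=\RR^r$. Put $\xi_i=x_i$ for $i\geq1$ and $\xi_0=-(x_1+\dots+x_r)$, so that $\sum_i\xi_i=0$. For $s\geq3$, the formula $\phi_i$ is $\xi_i\leq q_i(y)$. For $s=2$ it is
\[
\gamma(y)\ \vee\ \xi_i\leq q_i(y),\qquad
\gamma(y)=\bigwedge_a\big[g_{a1}(y)\leq0\vee g_{a2}(y)\leq0\big].
\]
Here $g_{aj}(y)$ is the distance from $y_j$ to the complement of $U_{aj}$, the union of the open $j$-th sides of the sites numbered $a$. Thus $\gamma$ fails exactly in the interiors of the sites. All terms except the $q_i$ are evaluated exactly.

Make the following random choices, all independently. For each $i$, \emph{select} each candidate with probability $p=\tau/D$, and choose a uniformly random site $\omega_i$, the \emph{trap}. A box $\Iv B$ is \emph{good} for $i$ if $|\sigma(\Iv B)|\leq2^c$, or if all sites of $\sigma(\Iv B)$ lie in one candidate selected for $i$.

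In the input $\mathcal I_*$, the function $q_i$ equals $r+1$ outside the interior of $\omega_i$. Inside, it descends continuously, in some fixed manner, to its minimum $-1$ at the center. Evaluation of $q_i$ returns the exact range on good boxes and $[-1,r+1]$ on all others. For $k\in\{0,\dots,r\}$, the input $\mathcal I_k$ is defined in the same way, except that $q_k$ is the constant $r+1$.

Sub-boxes of good boxes are good, so evaluation is isotone. A box of width less than $2^{-6m}$ meets at most $2^s\leq2^c$ sites, so evaluation is convergent. The input $\mathcal I_*$ has no solution, since it requires $\xi_i\leq-1$ for all $i$. Each $\mathcal I_k$ is robust: take $\xi_i=-1-1/(r+1)$ for $i\neq k$, which gives $\xi_k<r+1$.

\begin{lemma}\label{lem:small}
The input $\mathcal I_k$ has a dyadic certificate of depth at most $L$ whose size $N$ satisfies $\log N=\Theta(L)$ and $\EE N=O(\tau S/t)$.
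\end{lemma}

\begin{proof}
We certify the point with $\xi_i=-1$ for $i\neq k$ and $\xi_k=r$. For $i\neq k$, the whole cube suffices. For index $k$, take the selected candidates and the sites that they leave uncovered. These boxes are good, and their expected number is
\[
pSD/t+S(1-p)^D\leq\tau S/t+Se^{-\tau}\leq(\tau+1)S/t.
\]
It remains to deal with the generic points outside the sites.

Let $s\geq3$. For $j=2,\dots,s$, consider all pairs of dyadic intervals of depth $6m$ that are not the first and $j$-th side of a common site. For each pair, take the box with these as its first and $j$-th sides and with all other sides $[0,1]$. It meets the interior of no site, so it is good. Suppose that a dyadic cube of depth $6m$ lies in none of these boxes. The last $m$ digits of its first side determine a number $a$, and the last $2m$ digits of every side must then be those of the sites numbered $a$. Hence the cube is a site. We have added at most $(s-1)2^{12m}\leq(s-1)S/t$ boxes.

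Let $s=2$. Take all strips $\Iv I\times[0,1]$ and $[0,1]\times\Iv I$ with $\Iv I$ of depth $6m$. There are $2^{6m+1}\leq S/t$ of them. Let $y$ be generic and outside the sites. For every $a$ there is a $j$ with $y_j\notin U_{aj}$, and $g_{aj}$ vanishes on the corresponding strip through $y$. So the intersection of the enclosures at $y$ makes $\gamma$ true.

For large $L$ we have $r\leq S/t$, which gives the bound on $\EE N$. Finally, $N\geq S/t\geq2^{4ms}$, and $N\leq r+2^{(L+1)s}$ by counting all dyadic boxes of depth at most $L$.
\end{proof}

\subsection{Counting Evaluations}

If $\Iv B$ is good for $i$, we say that evaluating $(i,\Iv B)$ \emph{inspects} the pairs $(i,\omega)$ with $\omega\in\sigma(\Iv B)$, in some fixed order. Other evaluations inspect nothing. Choose $k$ uniformly and independently, and run an algorithm on $\mathcal I_k$. Let $Q$ be the number of evaluations and $V$ the number of distinct inspected pairs. We may assume that $\EE Q$ is finite.

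\begin{lemma}\label{lem:many}
$\EE V\geq(r+1)S/16$.
\end{lemma}

\begin{proof}
Fix the selected candidates and the random bits of the algorithm. There are only finitely many inputs, so we may assume that with these bits it errs on none of them and stops on all the solvable ones.

The runs on $\mathcal I_k$ and $\mathcal I_*$ make the same evaluations up to and including the first one that inspects $(k,\omega_k)$. Such an evaluation occurs, since no answer is correct for both inputs. So the run on $\mathcal I_*$ inspects all $r+1$ traps. List its inspected pairs without repetition. Let $T_k$ be the position of $(k,\omega_k)$ in this list, and $R_k$ its position among the pairs with index $k$. On $\mathcal I_k$ we have $V\geq T_k$.

Fix all traps except $\omega_k$. The run on $\mathcal I_k$ does not depend on $\omega_k$. Hence it inspects all $S$ pairs with index $k$, in an order independent of $\omega_k$, and $R_k$ is the position of $\omega_k$ in that order. So $R_k$ is uniform on $\{1,\dots,S\}$. It follows that $\EE R_k\geq S/2$. By the union bound, $R_i$ and $R_k$ both exceed $S/4$ with probability at least $1/2$, so $\EE\min\{R_i,R_k\}\geq S/8$.

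Since $T_k\geq R_k+\sum_{i:\,T_i<T_k}R_i$, we have
\[
\sum_kT_k\geq\sum_kR_k+\sum_{i<k}\min\{R_i,R_k\}.
\]
Taking expectations and dividing by $r+1$ gives $\EE V\geq S/2+rS/16$.
\end{proof}

\begin{lemma}\label{lem:slow}
$\EE V=O(\tau^s)\cdot\EE Q$.
\end{lemma}

\begin{proof}
Fix $k$, the traps and the random bits, and reveal the selections as they are needed. When $(i,\Iv B)$ with $|\sigma(\Iv B)|>2^c$ is evaluated, reveal which of the candidates containing all sites of $\sigma(\Iv B)$ are selected for $i$. The revealed information determines all answers so far. Hence, given the past, each newly revealed candidate is selected with probability $p$. By Lemma~\ref{lem:few} and summation over the evaluations, the expected number of selections revealed is at most $p(\tau+1)^{s-1}\EE Q$.

Every inspected pair either comes from an evaluation with $|\sigma(\Iv B)|\leq2^c$ or belongs to a revealed selected candidate. Therefore
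\[
\EE V\leq\big(2^c+tp(\tau+1)^{s-1}\big)\EE Q,
\]
and $tp=\tau t/D=O(\tau)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s\geq2$ and $r\geq0$, and let $L$ be sufficiently large in terms of $r$ and $s$. For every algorithm as above there is a robust input, with convergent evaluation and with a dyadic certificate of depth at most $L$ and size $N=2^{\Theta(L)}$, on which the expected number of evaluations is
\[
\Omega\big((r+1)\,N\,L^{s-1}/\log^{s+1}L\big).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:many} and~\ref{lem:slow} give $\EE Q=\Omega((r+1)S/\tau^s)$. By Lemma~\ref{lem:small},
\[
\EE Q=\Omega\big((r+1)\,t/\tau^{s+1}\big)\cdot\EE N.
\]
Some input in the distribution satisfies the same inequality, with the expectation taken over the algorithm alone. Now use $t=\Theta(L^{s-1})$ and $\tau=\Theta(\log L)$.
\end{proof}

Since $L=\Theta(\log N)$ on these inputs, the exponent of the logarithm in the second bound of Theorem~\ref{thm:upper} cannot be lowered below $s-1$.

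\section{Examples}
\label{sec:examples}

Both examples use ordinary interval arithmetic on the terms as written. Let $k\geq2$.

\medskip\noindent
\textbf{Example A.} Let $r=s=1$ and $\varepsilon=4^{-k}$, and consider
\[
\forall y\in[0,1]\;\;[-x\leq4y-y^2]\quad\wedge\quad
\forall y\in[0,1]\;\;[x\leq\varepsilon(2+y-y)].
\]
This is robust, also in the sense of~\cite{HR}. On $[a,b]$, the conjuncts require $x\geq b^2-4a$ and $x\leq\varepsilon(2-(b-a))$, respectively. Bisecting the leftmost interval of the first conjunct $k$ times certifies $x=\varepsilon$. So our algorithm needs $O(k\log^4k)$ evaluations and time polynomial in $k$.

Split-all minimizes the largest residual and bisects every interval with positive residual. Suppose that, after $j<k$ iterations, the first conjunct has the interval $[0,2^{-j}]$ and intervals of the form $[w,2w]$, while the second has $2^j$ equal intervals. The minimizer $x$ and the largest residual $\rho$ are
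\[
x=\tfrac12\big(4^{-j}+\varepsilon(2-2^{-j})\big),\qquad
\rho=\tfrac12\big(4^{-j}-\varepsilon(2-2^{-j})\big)>0.
\]
The residual equals $\rho$ on $[0,2^{-j}]$ in the first conjunct and on all intervals of the second. It is negative on the others. So the same description holds for $j+1$. Split-all therefore makes $2^k+k-1$ splits. As $s=1$, its heuristics for choosing a variable play no role.

\medskip\noindent
\textbf{Example B.} Let $r=s$, and consider
\[
x_1=\dots=x_s=1\quad\wedge\quad
\forall y\in[0,1]^s\;\;\sum_{j=1}^sx_j(y_j-y_j)\leq s2^{-k}.
\]
A single evaluation proves the inequality on a box only if the side lengths sum to at most $s2^{-k}$. Such a box has volume at most $2^{-ks}$, so \emph{every} splitting strategy for the algorithm of~\cite{HR} needs at least $2^{ks}$ boxes. However, the $s2^k$ boxes with one dyadic side of depth $k$ and all other sides $[0,1]$ form a certificate. Our algorithm thus needs only $O(2^kk^{s-1}\log^4k)$ evaluations. Here the saving is in evaluations, not in the size of the linear programs.

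\section{Conclusion}
\label{sec:conclusion}

Exists-forall constraints that are linear in the existential variables can be solved whenever they have a certificate, with a number of evaluations nearly linear in the size of the smallest dyadic one. For $s\geq2$ and certificates of depth $L$, the best possible overhead is $(r+1)L^{s-1}$, up to powers of $\log L$.

The following questions remain open:
\begin{itemize}
\item What is the best exponent of $\log N$ when the depth is unrestricted? Our bounds place it between $s-1$ and $2s+2$.
\item Is a smaller overhead possible if one competes only with splitting strategies? The certificates in Theorem~\ref{thm:lower} use overlapping boxes.
\item How does the method perform in practice? We have not implemented it.
\end{itemize}

\end{document}
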